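# GAUSSIAN NETWORKS WITH SIGNED WEIGHTS MEET THE SAMPLING BOUND WITHIN A FACTOR 4n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the nodes that a Gaussian network with one common matrix needs in order to approximate a continuous function on a convex body in $\mathbb R^n$. The dimension is fixed, the error $\varepsilon$ tends to zero, and the Gaussians are narrow enough that the function varies by $o(\varepsilon)$ across each of them. We prove a lower bound of Shannon type, valid for all centers and weights, and attain it within a factor $4n$. For nonnegative functions, positive weights miss the same bound by a factor of at least $2^{(0.599-o(1))n}$. The same comparison holds for networks that use samples of a $C^2$ function as coefficients, even when the matrix is optimized. The construction is a new sampling series for functions bandlimited to a ball. It has a single kernel, and its density is at most $4n$ times the Nyquist–Landau density.

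## INTRODUCTION

Networks with Gaussian activations are universal approximators ([1],[2]). Fang [1] studies the networks

$$g(x)=\sum_{i=1}^m c_i\exp\big(-(x-t_i)^TW(x-t_i)\big),\qquad c_i\in\mathbb R,\ t_i\in\mathbb R^n, \tag{1}$$

in which all nodes share a positive definite matrix $W$ with large eigenvalues. The proof there smooths the target with a narrow Gaussian and replaces the integral by a Riemann sum, so each $c_i$ is a sample $f(t_i)$ times a positive weight. That paper suggests that Shannon's sampling theorem should give the number of nodes, and leaves the question open. In this paper we determine how far the Riemann sum can be improved.

The usual choice of centers is a lattice. The Gaussian error on a grid was analyzed by Maz'ya and Schmidt [3], and the best sampling lattice for a ball of frequencies is dual to the densest lattice packing (Petersen and Middleton [4]). These are the best published constructions that we know of for this problem. They exceed the volume bound by the reciprocal of the packing density. This factor is at least $2^{(0.599-o(1))n}$ for every lattice [5], and is of order $2^n/n^2$ for the lattices of Klartag [6].

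We reduce the factor to $4n$. We start from a lattice that is far too sparse, and cancel its aliased frequencies with small sets of additional nodes, built by induction on the dimension. These corrections have weights of both signs, and we prove that this cannot be avoided.

Several ingredients are borrowed. The averaging over lattices is the Minkowski–Hlawka method, in Siegel's form [7]. Our general lower bound adapts the rank argument of cubature theory [8]. Ma, Wu and Yang [9] used low-rank moment matrices to find the order of the number of components of Gaussian mixtures on the line. Our bound for positive weights adapts the linear programming method of Yudin [10] and of Cohn and Elkies [11]; for unweighted configurations with a spectral gap in dimensions 8 and 24, see Cohen, Cohn and Viazovska [12]. Signed cubature formulas close to the lower bound are known in a different regime, namely fixed polynomial degree and growing dimension [13]. The new contribution is the recursive construction in Step 1 below, together with its consequences.

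## MAIN RESULTS

We write $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i x\cdot\xi}dx$, and $|E|$ for the volume of a set $E$. Let $V_n$ be the volume of the unit ball, and let

$$M_n=2^{-n}V_n .$$

Let $\Delta_n$ be the greatest density of a lattice packing of balls in $\mathbb R^n$. Thus the least covolume of a lattice with no nonzero vector shorter than 1 is $M_n/\Delta_n$. The Cohn–Elkies bound is

$$\Delta_n^{LP}=\inf_H M_n\,H(0)/\hat H(0).$$

Here $H$ ranges over the real, even, continuous, integrable functions with $\hat H\ge0$, $\hat H(0)>0$, and $H(\xi)\le0$ for $|\xi|\ge1$. It is known that

$$\Delta_n\le\Delta_n^{LP}\le2^{-(0.599-o(1))n}$$

([5],[11],[14]). It is also known that $\Delta_n^{LP}=\Delta_n$ for $n=1,8,24$, with values $1$, $\pi^4/384$ and $\pi^{12}/12!$ ([11],[15],[16]).

**Theorem 1.** Let $D\subset\mathbb R^n$ be a convex body. Let $f\not\equiv0$ be continuous on $D$, with modulus of continuity $\omega$. Let $\varepsilon_N\to0$, and let $W_N$ be positive definite matrices whose smallest eigenvalues $\lambda_N$ satisfy

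$$\omega(\lambda_N^{-1/2})=o(\varepsilon_N),\qquad \inf_N\varepsilon_N\lambda_N>0. \tag{2}$$

Let $m_N$ be the least number of nodes of a network (1) with $W=W_N$ and $\sup_D|g-f|\le\varepsilon_N$. When $f\ge0$, let $m_N^+$ be the least number with all $c_i\ge0$. Put

$$B_N=M_n\,|\{f\ne0\}|\,\sqrt{\det W_N}\,\Big(\frac{\log(1/\varepsilon_N)}{\pi^2}\Big)^{n/2}.$$

Then, as $N\to\infty$:

(a) $\ 1\le\liminf m_N/B_N\le\limsup m_N/B_N\le4n$.

(b) If $f\ge0$, then $\ 1/\Delta_n^{LP}\le\liminf m_N^+/B_N\le\limsup m^+_N/B_N\le1/\Delta_n$.

(c) If $n\ge4$, then $\ \limsup m_N/B_N<1/\Delta_n$.

**Proof.** The proof has four steps.

*Step 1. A sparse exact rule.* For a lattice $\Lambda$ and a vector $b$, define the *comb*

$$[\Lambda,b]=\operatorname{covol}(\Lambda)\sum_{t\in\Lambda+b}\delta_t .$$

A *rule* is a finite sum $\mu=\sum_jw_j[\Lambda_j,b_j]$ with real $w_j$. Its *cost* and its *symbol* are

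$$\rho(\mu)=\sum_j\frac1{\operatorname{covol}(\Lambda_j)},\qquad A_\mu(\xi)=\sum_{j:\ \xi\in\Lambda_j^*}w_je^{-2\pi i\xi\cdot b_j},$$

where $\Lambda^*$ is the dual lattice. The cost is the number of nodes per unit volume, with repetitions counted. For a Schwartz function $\varphi$, Poisson summation gives

$$(\varphi*\mu)(y)=\sum_\xi A_\mu(\xi)\hat\varphi(\xi)e^{2\pi i\xi\cdot y}. \tag{3}$$

We call $\mu$ *exact* if $A_\mu(0)=1$ and $A_\mu(\xi)=0$ for $0<|\xi|<1$. For $R>0$, let $\mu_R$ be the rule obtained by dividing all $\Lambda_j$ and $b_j$ by $R$. It has symbol $A_\mu(\xi/R)$ and cost $R^n\rho(\mu)$.

We claim that **in every dimension there is an exact rule of cost at most $4nM_n$.**

For $n=1$ take $[\mathbb Z,0]$, which has cost $1=M_1$. Let $n\ge2$, and let $\mu'$ be an exact rule in $\mathbb R^{n-1}$ of cost $\rho'\le4(n-1)M_{n-1}$.

First we build a correction for one frequency $\eta\in\mathbb R^n$ with $\theta=|\eta|\in(0,1)$. Put $r=\sqrt{1-\theta^2}$. On the line $\mathbb R\eta$, identified isometrically with $\mathbb R$, take

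$$\alpha=\tfrac12\big[\theta^{-1}\mathbb Z,\,0\big]-\tfrac12\big[\theta^{-1}\mathbb Z,\,(2\theta)^{-1}\big].$$

Its cost is $2\theta$. Its symbol is 1 at the odd multiples of $\theta$ and 0 elsewhere. On the hyperplane $\eta^\perp$ take $\mu'_r$.

A product of combs is a comb, so $\mu^\eta=\alpha\otimes\mu'_r$ is a rule in $\mathbb R^n$. Its cost is $2\theta r^{n-1}\rho'$, and its symbol at $\xi=(s,\zeta)$ is $A_\alpha(s)A_{\mu'}(\zeta/r)$. If $|\xi|<1$ and $A_\alpha(s)\ne0$, then $|s|\ge\theta$, and hence $|\zeta|<r$. Since $\mu'$ is exact, we conclude:

$$\text{in the open unit ball, } A_{\mu^\eta}\text{ is the indicator of the odd multiples of }\eta. \tag{4}$$

Now let $\Gamma$ be any lattice in $\mathbb R^n$. The comb $[\Gamma^*,0]$ has cost $\operatorname{covol}(\Gamma)$, and its symbol is the indicator of $\Gamma$. Consider the vectors $2^av$ of length less than 1, where $a\ge0$ is an integer and $v\in\Gamma$ is primitive. Let $P$ contain one vector from each $\pm$ pair of these. Every $\xi\in\Gamma$ with $0<|\xi|<1$ is an odd multiple of exactly one $\eta\in P$. By (4), the rule

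$$\mu=[\Gamma^*,0]-\sum_{\eta\in P}\mu^\eta$$

is exact, and

$$\rho(\mu)\le\operatorname{covol}(\Gamma)+\rho'\sum_{\xi\in\Gamma,\ 0<|\xi|<1}|\xi|\,(1-|\xi|^2)^{(n-1)/2}. \tag{5}$$

Siegel's theorem [7] states the following. For $n\ge2$ and a bounded, compactly supported, Riemann integrable function $\varphi$, the mean of $\sum_{\xi\in\Gamma\setminus0}\varphi(\xi)$ over the lattices of covolume $\rho_0$, with respect to the invariant probability measure, equals $\rho_0^{-1}\int\varphi$.

To compute our integral, put $|\xi|=\sin u$ and use $V_n=2V_{n-1}\int_0^{\pi/2}\sin^nu\,du$. This gives

$$\int_{|\xi|<1}|\xi|(1-|\xi|^2)^{(n-1)/2}d\xi=nV_n\int_0^{\pi/2}(\sin u\cos u)^n\,du=\frac{nV_n}{2^n}\cdot\frac{V_n}{2V_{n-1}}=\frac{nM_n^2}{M_{n-1}}.$$

Take $\rho_0=2nM_n$. For some lattice $\Gamma$ of this covolume, (5) yields

$$\rho(\mu)\le2nM_n+\frac{4(n-1)M_{n-1}}{2nM_n}\cdot\frac{nM_n^2}{M_{n-1}}=(4n-2)M_n .$$

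This proves the claim.

We record two more exact rules. Let $\Gamma_0$ be a densest packing lattice with minimal length 1. The positive comb $[\Gamma_0^*,0]$ is exact and has cost $M_n/\Delta_n$.

Next apply (5) to $\Gamma=\theta\Gamma_0$ with $\theta\uparrow1$. The sum has boundedly many terms, all with $|\xi|\ge\theta$. So the cost is at most

$$\theta^nM_n/\Delta_n+O\big((1-\theta)^{(n-1)/2}\big).$$

If $n\ge4$, then $(n-1)/2>1$, and this is strictly less than $M_n/\Delta_n$ for $\theta$ close to 1.

*Step 2. From rules to networks.* From now on we drop the index $N$, take $N$ large, and write $C$ for constants independent of $N$. Put

$$L=\log(1/\varepsilon),\qquad \delta=\omega(\lambda^{-1/2})=o(\varepsilon),\qquad \gamma(y)=\pi^{-n/2}e^{-|y|^2}.$$

Then $\hat\gamma(\xi)=e^{-\pi^2|\xi|^2}$.

Extend $f$ to $\mathbb R^n$ by composing it with the nearest point projection onto $D$. We work in the variable $y=W^{1/2}x$, with $\Omega=W^{1/2}D$ and $F(y)=f(W^{-1/2}y)$. A network becomes $G(y)=\sum c_ie^{-|y-s_i|^2}$. Subdividing segments of the convex set $D$ gives

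$$|F(y)-F(y')|\le(1+|y-y'|)\,\delta. \tag{6}$$

Fix an exact rule $\mu$ of cost $\rho$, and put $R=\pi^{-1}(L+\sqrt L)^{1/2}$. By (3), uniformly on $\mathbb R^n$,

$$|\gamma*\mu_R-1|+|\nabla(\gamma*\mu_R)|\le CRe^{-\pi^2R^2}=o(\varepsilon). \tag{7}$$

Attach to each node of $\mu_R$ a fundamental cell of its comb that contains it and has diameter $O(1/R)$, so that the cells of each comb tile $\mathbb R^n$. This shows two things. The total absolute weight of the nodes in any unit ball is at most $C$. Also, at most $R^n\rho|E|$ nodes have their cells inside a given set $E$.

By (6) and (7),

$$\int F(s)\gamma(y-s)\,d\mu_R(s)=F(y)+o(\varepsilon)$$

uniformly in $y$. Put $\tau=\sqrt{\delta\varepsilon}+\varepsilon^2$, so that $\delta=o(\tau)$ and $\tau=o(\varepsilon)$. Delete the nodes $s$ with $|F(s)|\le\tau$ or $\operatorname{dist}(s,\Omega)>L$. On $\Omega$ this changes the sum by $O(\tau+e^{-L^2/2})=o(\varepsilon)$. What remains is a finite network with error at most $\varepsilon$.

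By (6), the cells of its nodes lie in $\{F\ne0\}$ and within distance $L+1$ of $\Omega$. Since $(L+1)\lambda^{-1/2}\to0$ by (2), this region has volume at most $\sqrt{\det W}\,(|\{x\in D:f(x)\neq0\}|+o(1))$. Hence the network has at most

$$(\rho/M_n+o(1))\,B_N \tag{8}$$

nodes. Its coefficients are nonnegative if $f$ and all $w_j$ are nonnegative. The three rules of Step 1 now give the upper bounds in (a), (b) and (c).

*Step 3. The lower bound for arbitrary weights.* Let $G$ be any network with $m$ nodes and $|G-F|\le\varepsilon$ on $\Omega$. Fix a finite union $U$ of open cubes whose closure lies in the interior of $D$ and in $\{f>0\}$. Then $f\ge a>0$ on $U$. Put $X=W^{1/2}U$, and let $X_r$ be the set of points of $X$ at distance greater than $r$ from $\partial X$. By (2),

$$|\{y:\operatorname{dist}(y,\partial X)\le r\}|\le Cr\sqrt\varepsilon\,|X|\qquad(0<r\le\varepsilon^{-1/2}). \tag{9}$$

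With $g_i(u)=e^{-|u-s_i|^2/2}$, the parallelogram law gives

$$G\Big(\frac{u+v}2\Big)e^{-|u-v|^2/4}=\sum_ic_i\,g_i(u)g_i(v).$$

For $u,v\in X$ the midpoint lies in $\Omega$, and $\sqrt{F(u)F(v)}$ lies between $F(u)$ and $F(v)$. So by (6),

$$\Big|G\Big(\frac{u+v}2\Big)-\sqrt{F(u)F(v)}\Big|\le\varepsilon+(1+|u-v|)\delta .$$

Let $\varphi\in L^2(X)$ be real. Put $\psi=\varphi/\sqrt F$, and extend both functions by zero. Integrate the identity against $\psi(u)\psi(v)$, and bound the error term by Schur's test. We obtain

$$\sum_ic_i\langle\psi,g_i\rangle^2\ \ge\ (4\pi)^{n/2}\int e^{-4\pi^2|\xi|^2}|\hat\varphi(\xi)|^2d\xi-C\varepsilon\|\varphi\|_2^2. \tag{10}$$

Put $\kappa=L-\sqrt L$. Let $E$ be the span of the functions that equal $\prod_j\sin(\pi\ell_jy_j)$ on one unit cube of the integer grid contained in $X$, and vanish elsewhere. Here the $\ell_j$ are positive integers with $\pi^2|\ell|^2\le\kappa$. By (9) there are $(1-o(1))|X|$ such cubes, so

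$$\dim E=(1+o(1))\,|X|\,M_n(L/\pi^2)^{n/2}.$$

Every $\varphi\in E$ lies in $H^1(\mathbb R^n)$ and satisfies $\|\nabla\varphi\|_2^2\le\kappa\|\varphi\|_2^2$. By Jensen's inequality, the integral in (10) is at least

$$e^{-\kappa}\|\varphi\|_2^2=\varepsilon e^{\sqrt L}\|\varphi\|_2^2 .$$

Thus the left side of (10) is positive for every nonzero $\varphi\in E$.

It follows that at least $\dim E$ of the $c_i$ are positive. Otherwise some nonzero $\varphi\in E$ would have $\langle\psi,g_i\rangle=0$ whenever $c_i>0$, and the left side of (10) would be at most zero.

The same argument applied to $-f$ counts the negative coefficients. Add the two counts, and let the sets $U$ exhaust $\{f>0\}$ and $\{f<0\}$ in measure. This gives the lower bound in (a).

*Step 4. The lower bound for positive weights.* Now let $f\ge0$ and $c_i\ge0$, and keep $U$, $a$ and $X$ as above. Write $G=\gamma*\sigma$, where $\sigma$ is a positive measure with at most $m$ atoms.

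Let $e_1,\dots,e_n$ be the coordinate vectors. For $y\in X_1$ we have

$$\int\gamma(y-s)e^{\mp2(y-s)_j}\,d\sigma(s)=e\,G(y\pm e_j)\le C .$$

Summing over $j$ and both signs gives

$$\int\gamma(y-s)\,e^{2|y-s|/\sqrt n}\,d\sigma(s)\le C. \tag{11}$$

Let $\nu=\sum\nu_i\delta_{s_i}$ be the restriction of $\sigma$ to $X$, divided by $F$. Put $r=\sqrt n\,L$. For $y\in X_r$, (11) shows that the atoms outside $X$ contribute $O(\varepsilon^2)$ to $G(y)$. By (6) and (11), the atoms inside $X$ contribute $F(y)(\gamma*\nu)(y)+O(\delta)$. Therefore

$$|\gamma*\nu-1|\le C\varepsilon\quad\text{on }X_r. \tag{12}$$

In particular, by (9), the total mass satisfies $\|\nu\|\ge(1-o(1))|X|$.

On $X$ we have $\gamma*\nu\le G/a\le C$. Since $\nu$ is carried by $X$, every unit ball in $\mathbb R^n$ has $\nu$-mass at most $C$. Hence $\gamma*\nu\le C$ everywhere.

Fix a function $H$ from the definition of $\Delta_n^{LP}$, and numbers $\theta\in(0,1)$ and $\beta>0$. Choose a smooth even $\Psi\ge H$, supported in $|\xi|\le\theta^{-1/2}$, with $\Psi(0)\le H(0)+\beta$. Put $R=\theta\sqrt L/\pi$, and define $h$ by $\hat h(\xi)=\Psi(\xi/R)$. The Cauchy–Schwarz inequality and $\hat H\ge0$ give

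$$R^n\hat H(0)\frac{\|\nu\|^2}m\le\sum_{i,j}\nu_i\nu_jR^n\hat H\big(R(s_i-s_j)\big)=\int H(\xi/R)|\hat\nu(\xi)|^2d\xi\le\int(h*\nu)\,d\nu. \tag{13}$$

To estimate the right side, write $h=k*\gamma$, where $\hat k(\xi)=\Psi(\xi/R)e^{\pi^2|\xi|^2}$. On the support of $\hat k$ we have $\pi^2|\xi|^2\le\theta L$. Integration by parts therefore gives

$$|k(z)|\le L^C\varepsilon^{-\theta}(1+|z|)^{-n-5},\qquad\text{and also}\qquad\int k=\Psi(0).$$

Put $r'=r+\varepsilon^{-1/4}$ and let $y\in X_{r'}$. In the convolution $k*(\gamma*\nu-1)$, use (12) for $|z|\le\varepsilon^{-1/4}$, and the boundedness of $\gamma*\nu$ for the other $z$. We get

$$(h*\nu)(y)=\Psi(0)+O(L^C\varepsilon^{1-\theta})=\Psi(0)+o(1).$$

On the rest of $X$, the bound on unit balls gives $|h*\nu|\le CR^n$. Together with (9), it also gives $\nu(X\setminus X_{r'})\le C\varepsilon^{1/4}|X|$.

So the right side of (13) is at most $(\Psi(0)+o(1))\|\nu\|$, and

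$$m\ge(1-o(1))\,\frac{\hat H(0)}{H(0)+\beta}\,\theta^n\,|U|\sqrt{\det W}\,(L/\pi^2)^{n/2}.$$

Let $\beta\to0$ and $\theta\to1$, let $U$ exhaust $\{f>0\}$ in measure, and optimize over $H$. This gives the lower bound in (b), and Theorem 1 is proved. ∎

Inserting the known packing bounds, we obtain the following.

**Corollary 2.** Under the hypotheses of Theorem 1, with $f\ge0$,

$$\liminf_{N\to\infty}\frac{m_N^+}{m_N}\ge\frac1{4n\Delta_n^{LP}}\ge2^{(0.599-o(1))n},$$

where $o(1)$ refers to $n\to\infty$. Moreover:

- For $n=1$, $\ m_N\sim m_N^+\sim B_N$.
- For $n=8$, $\ m_N^+\sim384\,\pi^{-4}B_N$ and $\liminf m_N^+/m_N>1$.
- For $n=24$, $\ m_N^+\sim12!\,\pi^{-12}B_N\approx518\,B_N$, while $\limsup m_N/B_N\le96$.

**Remark.** Thus the $E_8$ and Leech lattices give asymptotically optimal positive networks, and signed networks do better than both. The formula $\Delta_n^{LP}=(e/2\pi)^{n/2+o(n)}$ announced in [17] raises the exponent $0.599$ to $0.604$. We do not use it.

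Theorem 1 prescribes narrow Gaussians, as [1] does. It does not cover wide ones, with which a smooth function may need far fewer nodes. However, when the coefficients are weighted samples, as in the construction of [1], narrowness is forced, and we can optimize $W$ as well. A *sampling network* is an operator

$$\mathcal Sf(x)=\sum_{i=1}^mw_i\,f(t_i)\exp\big(-(x-t_i)^TW(x-t_i)\big),$$

where the real weights $w_i$, the centers $t_i$ and the positive definite matrix $W$ do not depend on $f$.

**Theorem 3.** Let $D$ be a convex body of diameter at most 1. Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^n)$ such that $|f|\le1$ and $|\nabla f|\le1$ on $D$, and the Hessian has operator norm at most 1 everywhere. Let $p(\varepsilon)$ be the least number of nodes of a sampling network with $\sup_D|\mathcal Sf-f|\le\varepsilon$ for all $f\in\mathcal F$. Let $p^+(\varepsilon)$ be the least number with all $w_i\ge0$. Put

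$$B(\varepsilon)=M_n|D|\Big(\frac{n\log(1/\varepsilon)}{4\pi^2\varepsilon}\Big)^{n/2}.$$

Then, as $\varepsilon\to0$, the inequalities (a), (b) and (c) of Theorem 1 hold with $p$, $p^+$, $B$ in place of $m_N$, $m_N^+$, $B_N$.

**Proof.** For the upper bounds, fix $\beta>0$ and an exact rule $\mu$ of cost $\rho$. Take $W=\lambda I$ with $\lambda=(1+\beta)n/(4\varepsilon)$, and take $R$ as in Step 2. For $x\in D$ and $y=\sqrt\lambda\,x$, consider

$$\int f(s/\sqrt\lambda)\,\gamma(y-s)\,d\mu_R(s).$$

With $z=s-y$, Taylor's formula gives

$$f(s/\sqrt\lambda)=f(x)+\lambda^{-1/2}\nabla f(x)\cdot z+\lambda^{-1}q(z),\qquad|q(z)|\le\tfrac12|z|^2,\quad|\nabla q(z)|\le|z|.$$

By (7), the first two terms contribute $f(x)+o(\varepsilon)$.

For the third term, note that $|\nabla(q\gamma)(z)|\le Ce^{-|z|^2/2}$. So each comb of $\mu_R$ gives a Riemann sum for $\int q\gamma$ with error $O(1/R)$. The coefficients of the combs add up to $A_\mu(0)=1$, and $|\int q\gamma|\le n/4$.

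The total error is therefore at most $\varepsilon/(1+\beta)+o(\varepsilon)$, uniformly in $f\in\mathcal F$. Deleting the nodes farther than $L$ from $\sqrt\lambda D$ adds $O(e^{-L^2/2})$. At most $R^n\rho\lambda^{n/2}(|D|+o(1))$ nodes remain. Let $\beta\to0$, and use the three rules of Step 1.

For the lower bounds, let $\mathcal S$ have error at most $\varepsilon$ on $\mathcal F$. Write $\phi_i(x)$ for its Gaussians, and put

$$g=\sum w_i\phi_i,\qquad v(x)=\sum w_i(t_i-x)\phi_i(x),\qquad u(x)=\sum w_i|t_i-x|^2\phi_i(x).$$

For each $x\in D$, the functions of $t$ given by $1$, $(t-x)_j$ and $\frac12|t-x|^2$ belong to $\mathcal F$. Evaluating their errors at $x$ gives

$$|g-1|\le\varepsilon,\qquad|v_j|\le\varepsilon,\qquad|u|\le2\varepsilon\qquad\text{on }D.$$

Put $T=\operatorname{tr}W^{-1}$. Since $\nabla\phi_i=2W(t_i-x)\phi_i$, we have

$$T\,g=2u-\operatorname{div}(W^{-1}v).$$

Integrate this against a fixed smooth probability density supported in the interior of $D$. Integrating by parts and using $\|W^{-1}\|\le T$, we find

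$$T(1-\varepsilon)\le4\varepsilon+C\varepsilon T .$$

Hence $T\le(4+o(1))\varepsilon$.

The smallest eigenvalue of $W$ is at least $1/T$, so (2) holds for the constant function 1. The inequality of the arithmetic and geometric means gives $\det W\ge(n/T)^n$. Applying the lower bounds of Theorem 1 to the network $g$, along any sequence $\varepsilon\to0$, finishes the proof. ∎

**Remark.** Inverting Theorem 3 shows that the least error on $\mathcal F$ of a sampling network with $m$ nodes lies, as $m\to\infty$, between $1-o(1)$ and $(4n)^{2/n}+o(1)$ times

$$\frac{\log m}{2\pi^2}\Big(\frac{M_n|D|}m\Big)^{2/n}.$$

The factor $(4n)^{2/n}$ tends to 1 as the dimension grows.

We now return to Shannon's theorem. For signals with spectrum in the ball of radius $1/2$, the Nyquist–Landau density is $M_n$ [18]. Sampling sets with density close to $M_n$ are known [19], but their reconstruction functions vary from node to node. The series on a lattice uses translates of one kernel, but needs density at least $M_n/\Delta_n$. Our rule keeps the single kernel and loses only a linear factor.

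**Theorem 4.** For every $n$ there are nodes $t_i$, forming finitely many shifted lattices of total density at most $4nM_n$, and real weights $w_i$, constant on each of these, with the following properties.

(i) For every continuous integrable $\varphi$ with $\hat\varphi$ supported in the closed unit ball,

$$\int\varphi=\sum_iw_i\varphi(t_i).$$

(ii) Let $\hat J$ be the indicator of the ball $|\xi|\le1/2$. For every continuous $f\in L^2(\mathbb R^n)$ with spectrum in that ball,

$$f(x)=\sum_iw_i\,f(t_i)\,J(x-t_i).$$

Both series converge absolutely. Any rule of this form satisfying (i) has density at least $M_n$, and at least $M_n/\Delta_n^{LP}$ if its weights are nonnegative.

**Proof.** Take the rule $\mu$ of Step 1. Write $\varphi=\varphi*\chi$, where $\chi$ is a Schwartz function with $\hat\chi=1$ on the unit ball. The convolution of $|\chi|$ with each comb is bounded, so the series converges absolutely and (3) extends to $\varphi$. Since $\hat\varphi$ is continuous, it vanishes for $|\xi|\ge1$, and exactness gives (i).

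Applying (i) to $\varphi(t)=f(t)J(x-t)$ gives (ii), because $f*J=f$.

Conversely, a rule satisfying (i) is exact, as one sees from (3) by taking $\hat\varphi$ supported near a single frequency. Its density is then bounded below by comparing (8) with the lower bounds of Steps 3 and 4. ∎

## CONCLUSIONS

For narrow Gaussians with a common matrix, sampling theory does predict the number of nodes, as [1] anticipated. The prediction $B_N$ is $2^{-n}$ times the product of two volumes: that of $\{f\neq0\}$, and that of the set of frequencies where the transform of one node exceeds $\varepsilon$ times its maximum. It is asymptotically exact on the line and correct within a factor $4n$ in every dimension. Positive weights, which a Riemann sum produces, lose a factor exponential in $n$.

Our results have three limits. We do not know whether the factor $4n$ can be replaced by a constant. The lattices in Step 1 come from averaging and are not explicit. Finally, the total absolute weight of the rule depends only on $n$ but may be very large, so the $o(1)$ terms in Theorems 1 and 3 are not claimed to be uniform in the dimension.

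## REFERENCES

[1]. Y. Fang, "The Layered Neural Networks with Gaussian Activations," Department of Systems Engineering, Case Western Reserve University, December 1990.

[2]. J. Park and I. W. Sandberg, "Universal Approximation Using Radial-Basis-Function Networks," Neural Computation, Vol. 3, pp. 246–257, 1991.

[3]. V. Maz'ya and G. Schmidt, "On Approximate Approximations Using Gaussian Kernels," IMA J. Numer. Anal., Vol. 16, pp. 13–29, 1996.

[4]. D. P. Petersen and D. Middleton, "Sampling and Reconstruction of Wave-Number-Limited Functions in N-Dimensional Euclidean Spaces," Information and Control, Vol. 5, pp. 279–323, 1962.

[5]. G. A. Kabatiansky and V. I. Levenshtein, "Bounds for Packings on a Sphere and in Space," Problems Inform. Transmission, Vol. 14, pp. 1–17, 1978.

[6]. B. Klartag, "Lattice Packing of Spheres in High Dimensions Using a Stochastically Evolving Ellipsoid," arXiv:2504.05042, 2025.

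[7]. C. L. Siegel, "A Mean Value Theorem in Geometry of Numbers," Ann. of Math., Vol. 46, pp. 340–347, 1945.

[8]. A. H. Stroud, "Quadrature Methods for Functions of More than One Variable," Ann. New York Acad. Sci., Vol. 86, pp. 776–791, 1960.

[9]. Y. Ma, Y. Wu and P. Yang, "On the Best Approximation by Finite Gaussian Mixtures," arXiv:2404.08913, 2024.

[10]. V. A. Yudin, "Lower Bounds for Spherical Designs," Izv. Math., Vol. 61, pp. 673–683, 1997.

[11]. H. Cohn and N. Elkies, "New Upper Bounds on Sphere Packings I," Ann. of Math., Vol. 157, pp. 689–714, 2003.

[12]. A. Cohen, H. Cohn and M. Viazovska, "The Stealthiest Particle Configurations in 8 and 24 Dimensions," arXiv:2609.03121, 2026.

[13]. A. Hinrichs and E. Novak, "Cubature Formulas for Symmetric Measures in Higher Dimensions with Few Points," Math. Comp., Vol. 76, pp. 1357–1372, 2007.

[14]. H. Cohn and Y. Zhao, "Sphere Packing Bounds via Spherical Codes," Duke Math. J., Vol. 163, pp. 1965–2002, 2014.

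[15]. M. Viazovska, "The Sphere Packing Problem in Dimension 8," Ann. of Math., Vol. 185, pp. 991–1015, 2017.

[16]. H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, "The Sphere Packing Problem in Dimension 24," Ann. of Math., Vol. 185, pp. 1017–1033, 2017.

[17]. OpenAI, "Exponential Growth Rate of the Cohn–Elkies Sphere Packing Linear Program," Chapter 1 of Ten Advances in Mathematics and Theoretical Computer Science, 2026.

[18]. H. J. Landau, "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," Acta Math., Vol. 117, pp. 37–52, 1967.

[19]. B. Matei and Y. Meyer, "Simple Quasicrystals Are Sets of Stable Sampling," Complex Var. Elliptic Equ., Vol. 55, pp. 947–964, 2010.
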